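\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{A Short Proof of the Minimum Entropy Bounds for Binary Systems\\
with Prescribed Means and Pairwise Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Albanna, Hillar, Sohl-Dickstein and DeWeese bounded, from above and below, the least entropy that $N$ binary units can have under any realizable set of means and pairwise correlations. We give a shorter, self-contained proof of both bounds, with the same hypotheses and constants. The upper bound needs only the classical elimination of a redundant state. For the lower bound, we compare the probability of each state with its mean squared overlap with a random state, and apply Jensen's inequality. No polytope geometry or matrix calculation is used. We also give brief proofs of the accompanying bounds for uniform constraints. For fixed uniform constraints that are realizable at every size and are not perfectly correlated, the same method shows that the minimum entropy is of order exactly $\log N$.
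\end{abstract}

\section{Introduction}

A common way to model a population of neurons is to measure its firing rates and pairwise correlations, and then adopt the distribution of greatest entropy that reproduces them~\cite{jaynes,schneidman}. To judge how much the measurements themselves determine, one also needs the least entropy they allow. Albanna, Hillar, Sohl-Dickstein and DeWeese~\cite{albanna} showed that for $N$ units this minimum is at most about $2\log_2N$ bits, and they bounded it from below in terms of the mean squared correlation.

Theirs is the only proof of the general result that we know. For the upper bound, they use concavity to place the minimum at a vertex of a polytope, and refer to Koller and Megiddo~\cite{koller} for a bound on the support. For the lower bound, they pass from the entropy to the collision probability $\sum p^2$. They then bound this by the Frobenius norm of the correlation matrix, using a trace expansion over pairs of states that is akin to Welch's~\cite{welch}. The special case of pairwise independent units has its own literature. Babai~\cite{babai} found a logarithmic lower bound for means bounded away from $0$ and $1$. Gavinsky and Pudl\'ak~\cite{gavinsky} improved it by bounding individual probabilities with an orthogonal matrix, following Lancaster~\cite{lancaster}.

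Here we prove the general theorem of~\cite{albanna}, Equation~\eqref{main} below, in two short paragraphs (Section~\ref{sec:min}) that depend on nothing else in this paper. Like~\cite{gavinsky}, we treat one state at a time, but we need neither independence nor a matrix. The tools are classical. The elimination step is the textbook proof of Carath\'eodory's theorem~\cite{caratheodory}. Bounding one probability by a mean square is Chebyshev's method, and bounds of this kind for $k$-wise independent bits appear in~\cite{benjamini}. Our contribution is the shorter route through these tools. The remaining sections treat uniform constraints, including a lower bound that the collision probability cannot give.

\subsection{Problem Setup}

Let $N\ge2$, and let $p$ be a distribution on the states $s\in\{0,1\}^N$. Unit $i$ is \emph{active} if $s_i=1$, and $K=\sum_i s_i$ counts the active units. Angle brackets denote averages under $p$, taken over its support, so the entropy is
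\[
S(p)=\avg{\log_2(1/p)}.
\]
We write $h(t)$ for the entropy of a single bit with mean $t$.

Given numbers $\mu_i$ and $\nu_{ij}$, we call $p$ a \emph{solution} if $\avg{s_i}=\mu_i$ for all $i$ and $\avg{s_is_j}=\nu_{ij}$ for all $i\ne j$. The constraints are \emph{realizable} if a solution exists. The solutions then form a nonempty compact set, and we denote their least and greatest entropies by $\tilde S_2$ and $S_2$, as in~\cite{albanna}. The constraints are \emph{uniform} if every $\mu_i$ equals $\mu$ and every $\nu_{ij}$ equals $\nu$. A distribution is \emph{exchangeable} if the probability of a state depends only on $K$.

\section{Results}

The main theorem of~\cite{albanna} concerns the \emph{minimum entropy}. For every realizable set of constraints,
\begin{equation}\label{main}
\log_2\left(\frac{N}{1+(N-1)\bar\alpha}\right)\le\tilde S_2\le\log_2\left(1+\frac{N(N+1)}2\right),
\end{equation}
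where
\[
\bar\alpha=\frac1{N(N-1)}\sum_{i\ne j}(4\nu_{ij}-2\mu_i-2\mu_j+1)^2.
\]

The accompanying results concern \emph{uniform constraints}. These are realizable for arbitrarily large $N$ if and only if
\begin{equation}\label{range}
\mu^2\le\nu\le\mu.
\end{equation}
For $\mu=1/2$ and $\nu=1/4$,
\begin{equation}\label{fair}
\log_2N\le\tilde S_2\le\log_2N+1.
\end{equation}
For $\mu^2\le\nu<\mu$, there is a constant $x=x(\mu,\nu)>0$ such that the \emph{maximum entropy} obeys
\begin{equation}\label{max}
xN\le S_2\le N.
\end{equation}
Every \emph{exchangeable} solution $p$ obeys
\begin{equation}\label{exch}
4(\mu-\nu)(N-1)-\log_2(N+1)\le S(p)\le N.
\end{equation}

Finally, Appendix~\ref{app:log} proves a bound that is not in~\cite{albanna}. For all realizable uniform constraints,
\begin{equation}\label{log}
\tilde S_2\ge4(\mu-\nu)\left(1-\frac1N\right)\log_2(N-1).
\end{equation}

\subsection{Limits on System Size}

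Under uniform constraints, $\nu\le\mu$ because $s_is_j\le s_i$. The usual variance calculation gives
\[
0\le\avg{K^2}-\avg K^2=N(\mu-\nu)+N^2(\nu-\mu^2),
\]
which fails for large $N$ if $\nu<\mu^2$. Thus Equation~\eqref{range} is necessary. It is also sufficient, for every $N$. If $\nu=\mu$, let all units copy one bit of mean $\mu$. If $\nu<\mu$, use the solution in Section~\ref{sec:max}.

\subsection{Bounds on the Minimum Entropy}\label{sec:min}

We now prove Equation~\eqref{main}. Each half uses Jensen's inequality once, in the form $\avg{\log_2f}\le\log_2\avg f$ for $f$ positive on the support.

\subsubsection{Upper Bound}

Including normalization, a solution obeys $n_c=1+N(N+1)/2$ linear equations. Choose a solution $p$ whose support has the least possible size $n$. If $n>n_c$, the corresponding homogeneous equations have a nonzero solution $d$ that vanishes off this support. The entries of $d$ sum to zero, so one of them is negative. Increase $t$ from zero until an entry of $p+td$ on the support first vanishes. The result is a solution with smaller support, a contradiction. Hence $n\le n_c$, and
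\[
\tilde S_2\le\avg{\log_2(1/p)}\le\log_2\avg{1/p}=\log_2n\le\log_2n_c.
\]

\subsubsection{Lower Bound}

Let $p$ be any solution. Label the states by the signs $\sigma_i=2s_i-1$ and put $c_{ij}=\avg{\sigma_i\sigma_j}$, so that $c_{ii}=1$ and $c_{ij}=4\nu_{ij}-2\mu_i-2\mu_j+1$ for $i\ne j$. For a fixed state $\tau\in\{-1,1\}^N$, the overlap $\frac1N\sum_i\tau_i\sigma_i$ equals $1$ when $\sigma=\tau$. Therefore
\begin{equation}\label{atom}
p(\tau)\le\avg{\Big(\frac1N\sum_i\tau_i\sigma_i\Big)^2}=\frac1{N^2}\sum_{i,j}c_{ij}\tau_i\tau_j=:Q(\tau).
\end{equation}
Averaging $Q$ under $p$ replaces $\tau_i\tau_j$ by $c_{ij}$, so
\begin{equation}\label{chain}
S(p)\ge-\avg{\log_2Q}\ge-\log_2\avg Q=\log_2\frac{N^2}{\sum_{i,j}c_{ij}^2}=\log_2\frac{N}{1+(N-1)\bar\alpha}.
\end{equation}
This completes the proof of Equation~\eqref{main}.\hfill$\square$

\subsection{Bounds on the Maximum Entropy}\label{sec:max}

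The upper bounds in Equations~\eqref{max} and~\eqref{exch} hold because there are $2^N$ states. For the lower bound in Equation~\eqref{max}, we use the mixture introduced in~\cite{albanna}. Suppose $\mu^2\le\nu<\mu$, and set
\[
\eta=\frac{\mu-\nu}{1-\mu},\qquad\lambda=\frac{1-\mu}{1-\eta}.
\]
Then $0<\eta\le\mu<1$ and $0<\lambda\le1$. With probability $\lambda$, draw the units independently with mean $\eta$. Otherwise make them all active. This is a solution, since for $i\ne j$
\[
\avg{1-s_i}=\lambda(1-\eta)=1-\mu,\qquad\avg{s_i(1-s_j)}=\lambda\eta(1-\eta)=\mu-\nu.
\]
By concavity its entropy is at least $\lambda Nh(\eta)$, so we may take $x=\lambda h(\eta)$.

This is the slope found in~\cite{albanna}, where the bound is stated as $w+xN$ with a constant $w\ge0$. We have taken $w=0$. The value $w=h(\lambda)$ proposed there is too large in general: for $\mu=1/2$, $\nu=1/3$ and $N=2$, it would assign more than $2.18$ bits to two binary units.

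\subsection{A Low-Entropy Solution}\label{sec:low}

For $\mu=1/2$ and $\nu=1/4$ we have $\bar\alpha=0$, so Equation~\eqref{main} gives the lower bound in Equation~\eqref{fair}. The upper bound comes from the standard parity construction~\cite{luby}. Draw $m=\lfloor\log_2N\rfloor+1$ independent fair bits. Since $2^m-1\ge N$, we can let the units be the parities of $N$ distinct nonempty subsets of these bits. Two distinct nonzero linear forms over $\mathbb F_2$ are linearly independent, so each pair of units is uniform on $\{0,1\}^2$. This solution uses at most $2^m$ states, and its entropy is at most $m\le\log_2N+1$.

\subsection{Entropy of Exchangeable Solutions}

Put $u=4K(N-K)/N^2$, which lies in $[0,1]$. Since $K(N-K)=\sum_{i\ne j}s_i(1-s_j)$, every solution of uniform constraints has
\begin{equation}\label{u}
\avg u=4(\mu-\nu)(1-1/N).
\end{equation}
If $p$ is exchangeable, then $\binom NK$ states share the probability $p(s)$. Hence, on the support,
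\[
\log_2\frac1{p(s)}\ge\log_2\binom NK\ge Nh(K/N)-\log_2(N+1)\ge Nu-\log_2(N+1).
\]
Averaging gives Equation~\eqref{exch}.

The last two inequalities are standard~\cite{cover,topsoe}. The first says that the binomial distribution with parameters $N$ and $K/N$ gives its mode $K$ probability at least $1/(N+1)$. The second is $h(t)\ge4t(1-t)$. It holds because $1-h(t)$ is a power series in $(1-2t)^2$ with no constant term, whose coefficients are nonnegative and sum to $1$.

\section{Discussion}

The original proof of Equation~\eqref{main} is already elementary, and ours simplifies it by removing steps. The upper bound does not require locating the minimizer, since any solution with small support will serve. The vertex decomposition and its concavity argument therefore drop out, and the support bound is proved directly. In the lower bound, a single squared sum replaces the collision probability and the trace expansion over pairs of states. The two lower-bound arguments are closely related, as averaging Equation~\eqref{atom} recovers the Frobenius inequality of~\cite{albanna}.

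For uniform constraints, a variance replaces the linear programming duality that was used to obtain Equation~\eqref{range}. Equation~\eqref{exch} covers all exchangeable solutions at every size, where~\cite{albanna} relied on a computer search for the minimum. It does not decide the conjecture made there about which exchangeable solution is minimal.

Treating one state at a time also retains more information. If $\mu^2<\nu<\mu$, the mixture in Section~\ref{sec:max} gives one state probability at least $1-\lambda>0$ for every $N$. No upper bound on the collision probability that holds for all solutions can then tend to zero, so that route yields only a bounded entropy floor. Equations~\eqref{main} and~\eqref{log} nevertheless show that $\tilde S_2=\Theta(\log N)$ for each fixed pair with $\mu^2\le\nu<\mu$. The case $\nu=\mu$ must be excluded, since all units then agree and the entropy is $h(\mu)$.

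\appendix

\section{A Logarithmic Lower Bound for Uniform Constraints}\label{app:log}

We prove Equation~\eqref{log} by changing the weights in Equation~\eqref{atom}. Put $\delta=4(\mu-\nu)$. The claim is trivial if $\delta=0$, so assume $\delta>0$ and let $p$ be any solution.

Fix a state $r\in\{0,1\}^N$ with $k$ active units, where $0<k<N$. Let $a_i=1/k$ if $r_i=1$, and $a_i=-1/(N-k)$ otherwise. Then $\sum_ia_ir_i=1$ and $\sum_ia_i=0$, so
\[
p(r)\le\avg{\Big(\sum_ia_is_i\Big)^2}
=(\mu-\nu)\sum_ia_i^2+\nu\Big(\sum_ia_i\Big)^2
=\frac{(\mu-\nu)N}{k(N-k)}=\frac{\delta}{Nu(r)}.
\]
The two remaining states have $u=0$, and we set $0\log_20=0$. Using $0\le u\le1$, then the bound on $p$, and then the convexity of $u\log_2u$, we find
\[
S(p)\ge\avg{u\log_2\frac1p}\ge\avg{u\log_2\frac{Nu}\delta}\ge\avg u\log_2\frac{N\avg u}\delta.
\]
Substituting Equation~\eqref{u} gives Equation~\eqref{log}.

The coefficient $\delta$ is optimal in the triangle $0\le\delta/2\le\min(\mu,1-\mu)$. Following Appendix~G of~\cite{albanna}, mix the solution of Section~\ref{sec:low}, the all-ones state and the all-zeros state, with respective weights $\delta$, $\mu-\delta/2$ and $1-\mu-\delta/2$. The mixture has means $\mu$ and pair moments $\mu-\delta/4=\nu$, and its entropy is at most $\delta(\log_2N+1)+\log_23$. Throughout this triangle, therefore,
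\[
\tilde S_2=4(\mu-\nu)\log_2N+O(1).
\]

\end{document}
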